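\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vxi}{\boldsymbol{\xi}}\newcommand{\veta}{\boldsymbol{\eta}}

\title{Every dimension is a threshold\\ for correlation matrices with fixed margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a law $F$ of mean $0$ and variance $1$, let the threshold $d^*(F)$ be the supremum
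of the dimensions in which every correlation matrix is attained by a random vector with
all margins $F$. It equals $2$ for random signs, $5$ for the arcsine law and $9$ for the
uniform law. We ask which thresholds are possible, and prove two results. First, every
positive integer $d$ is the threshold of a law with a smooth, compactly supported
density. For $d\ge2$, our law attains all $d\times d$ correlation matrices and yet misses
one of order $d+1$ and rank two. Second, the integers that occur as thresholds
arbitrarily close to a given law $G$ of mean $0$ and variance $1$ are exactly the
positive integers $d\le d^*(G)$. In particular, all of them occur arbitrarily close to the
normal law in total variation.
\end{abstract}

\section{Introduction}

Let $P_d$ denote the set of $d\times d$ correlation matrices. If $F$ is a standardised
law on $\R$ (mean $0$, variance $1$), let $S_d^F\subseteq P_d$ consist of the matrices
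attained by random vectors whose $d$ margins all equal $F$. Following Devroye and Letac
\cite{DL2010}, call $F$ \emph{$d$-universal} if $S_d^F=P_d$. A $(d+1)$-universal law is
$d$-universal \cite[Lemma~2.2]{Phillips2026}, so all these properties are recorded by one
number, the \emph{threshold}
\[
  d^*(F)=\sup\{d: S_d^F=P_d\}\in\{1,2,\dots\}\cup\{\infty\}.
\]

Few thresholds have been computed. Asymmetric laws have threshold $1$, since they cannot
attain the correlation $-1$. Random signs have threshold $2$, and normal scale mixtures
have threshold $\infty$ (see \cite{DL2010}). Devroye and Letac \cite{DL2015} obtained the
lower bounds $5$ for the arcsine law and $9$ for the uniform law. Phillips
\cite{Phillips2026} proved that the first is exact. For the uniform law, which governs
Spearman's rho, counterexamples were found in dimension $12$ by Wang, Wang and Wang
\cite{WWW2019}, in dimension $11$ by Phillips \cite{Phillips2026}, and in dimension $10$
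by Wang and Zhang \cite{WZ2026}; so the second is exact too.

The numbers $2,5,9$ are the first values of $k(k+3)/2$, and there is a reason for this.
Extreme points of $P_d$ have rank at most $k$ precisely when $d\le k(k+3)/2$
\cite{Ycart1985,GPW1990}, and a margin of a rotation-invariant law on $\R^k$ attains
every correlation matrix of rank at most $k$. As far as we know, all published proofs of
$d$-universality for $d\ge3$ rest on rotation invariance. In each of the three examples,
universality is lost as soon as extreme points of a new rank appear. Must this be so for
every symmetric law? Can a threshold be $3$, $4$ or $100$? More generally,
\emph{which integers are thresholds?}

The answer is that all of them are (Theorem~\ref{thm:main}). Thus $d$-universality never
implies $(d+1)$-universality, even for laws with a smooth, compactly supported density.
For $d\ge2$ our examples are not margins of any rotation-invariant law in the plane.
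Theorem~\ref{thm:dense} shows that threshold $d$ is in fact typical among $d$-universal
laws: in the weak topology, the laws with threshold exactly $d$ form a dense open subset.

The idea is as follows. In a short interval we gather a fraction of the mass, lying
between $1/(d+1)$ and $1/d$, into narrow, regularly spaced spikes. For a suitable matrix
of order $d+1$, the events that the individual coordinates fall in a spike are forced to
be almost disjoint, and there is no room for $d+1$ of them (Section~\ref{sec:neg}). There
is room for $d$. The main work, in Section~\ref{sec:pos}, is to turn this into a
construction that is valid for all $d\times d$ matrices at once, including those with
entries arbitrarily close to $\pm1$.

\section{From matrices to projections}\label{sec:red}

We start from the criterion of Wang, Wang and Wang \cite[Thm.~2.2]{WWW2019}, in the form
given by Phillips for general margins.

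\begin{lemma}[{\cite[Lemma~2.1]{Phillips2026}}]\label{lem:www}
Let $F$ be standardised, and let $A$ be a $d\times k$ matrix of rank $k$ whose rows are
unit vectors $\va_1,\dots,\va_d$. Then $AA^{\!\top}\in S_d^F$ if and only if some centred
random vector $\vV$ in $\R^k$ with identity covariance satisfies $\ip{\va_j}{\vV}\sim F$
for all $j$.
\end{lemma}

For a unit vector $\va$, write $\Pi_{\va}\mu$ for the image of a finite signed measure
$\mu$ under $\vx\mapsto\ip{\va}{\vx}$. Integrable functions are identified with the
measures of which they are densities. Call a finite positive measure $\sigma$ on $\R$
\emph{$d$-realisable} if, for any unit vectors $\va_1,\dots,\va_d$ in a Euclidean space,
that space carries a positive measure $\mu$ with $\Pi_{\va_j}\mu=\sigma$ for all $j$.
Since $\mu$ may be projected onto the span of the $\va_j$, it suffices to check this in
$\R^n$ for a single $n\ge d$. The $d$-realisable measures form a convex cone, which
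contains $\delta_0$ and is invariant under dilations.

The extreme point reduction of Devroye and Letac \cite[\S2]{DL2010} lets us drop the
covariance condition from Lemma~\ref{lem:www}.

\begin{lemma}\label{lem:real}
A standardised law $F$ is $d$-universal if and only if it is $d$-realisable.
\end{lemma}

\begin{proof}
If $F$ is $d$-universal, apply Lemma~\ref{lem:www} in the span of the given vectors.

Now let $F$ be $d$-realisable. The set $S_d^F$ is convex, by mixing, so it suffices to
attain each extreme point $R$ of the compact convex set $P_d$. Write $R=AA^{\!\top}$ with
$A$ as in Lemma~\ref{lem:www}, and choose $\vV$ in $\R^k$ with $\ip{\va_j}{\vV}\sim F$
for all $j$. As the $\va_j$ span $\R^k$, the matrix $\Sigma=\E[\vV\vV^{\!\top}]$ is
finite. The matrix $D=A(\Sigma-I_k)A^{\!\top}$ has zero diagonal, so
\[
  R\pm sD=A\bigl(I_k\pm s(\Sigma-I_k)\bigr)A^{\!\top}\in P_d
\]
for small $s>0$. Extremality gives $D=0$. Hence $A\vV$ has margins $F$ and correlation
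matrix $R$.
\end{proof}

\section{Spiked margins: dimension $d$}\label{sec:pos}

Fix $d\ge2$, and put $n=2d+1$ and $w=1/(4d^4)$. Fix also three smooth nonnegative
functions on $\R$:
\begin{itemize}
\item an even, $2\pi$-periodic function $g$ of mean $1$ that vanishes outside
  $[-w,w]+2\pi\Z$;
\item an even function $\chi\le1$, supported in $(-1,1)$ and equal to $1$ near $0$;
\item a function $B$, supported in $(-1,1)$, with $\int_{\R^{n-1}}B(|\vy|^2)\,d\vy=1$.
\end{itemize}
The letter $C$ denotes constants that depend only on $d$ and these choices. For
$0<h\le\frac12$, $\omega\ge1$ and $0<\rho\le1$, set
\[
  \psi(t)=\chi\Bigl(\frac{t-1}{h}\Bigr)+\chi\Bigl(\frac{t+1}{h}\Bigr),\qquad
  q_\omega(t)=\psi(t)\bigl(g(\omega t)-1\bigr),\qquad
  B_\rho(s)=\rho^{1-n}B(s/\rho^2).
\]
Then $0\le\psi\le1$ and $q_\omega\ge-\psi$. Adding a multiple of $q_\omega$ to a density
moves mass into spikes near $\pm1$. The function $B_\rho(|\vy|^2)$ is a probability
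density on $\R^{n-1}$, supported in the ball of radius $\rho$.

Given unit vectors $\va_1,\dots,\va_d\in\R^n$, let $|\vx|_j$ be the distance from $\vx$
to the line $\R\va_j$, and let $s_{ij}=(1-\ip{\va_i}{\va_j}^2)^{1/2}$ be the sine of the
angle between two of these lines. The next lemma produces a function with projections
exactly $q_\omega$ that is close to a sum of at most $d$ functions supported in tubes of
radius $\rho$.

\begin{lemma}\label{lem:tubes}
There is a constant $C_0$, independent of all the parameters below, with the following
property. Let $0<\rho\le1\le r<r'$ and $0<h\le\frac12$, and let $\omega$ be sufficiently
large in terms of $d,\rho,r,r',h$. Let $\va_1,\dots,\va_d\in\R^n$ be any unit vectors for
which none of the numbers $\omega s_{ij}$ lies in $(r,r']$. Then there are a set
$J\subseteq\{1,\dots,d\}$ and a smooth real function $\tau$, supported in
$\{|\vx|\le d+2\}$, such that $\Pi_{\va_j}\tau=q_\omega$ for all $j=1,\dots,d$, and
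\begin{equation}\label{eq:tubes}
  \Bigl|\tau(\vx)-\sum_{i\in J}q_\omega(\ip{\va_i}{\vx})\,B_\rho(|\vx|_i^2)\Bigr|
  \le C_0\Bigl(\rho r+\frac{\rho^{-n}}{r'}\Bigr)\qquad(\vx\in\R^n).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the function $\tau$.} Write $q=q_\omega$. Choose $J$ maximal subject to
$\omega s_{ii'}>r$ for all distinct $i,i'\in J$. By hypothesis these pairs satisfy
$\omega s_{ii'}>r'$. By maximality, each $j\notin J$ has an index $i(j)\in J$ with
$\omega s_{i(j)j}\le r$.

As $q$ is even and vanishes near $0$, we have $q(t)=\varphi(t^2)$ for a smooth function
$\varphi$ supported in $[\frac14,\frac94]$. Put
$Q(\vx)=(-\pi)^{-d}\varphi^{(d)}(|\vx|^2)$ on $\R^n=\R^{2d+1}$. Applying the identity
$\int_{\R^2}\varphi^{(k+1)}(s+|\vy|^2)\,d\vy=-\pi\varphi^{(k)}(s)$ a total of $d$ times
shows that $\Pi_{\va}Q=q$ for every unit vector $\va$.

Let $\beta_j$ be the probability measure on the hyperplane $\va_j^\perp$ with density
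$B_\rho(|\vy|^2)$ if $j\in J$, and with density $B(|\vy|^2)$ if $j\notin J$. Define
\begin{equation}\label{eq:tau}
  \tau=Q-Q*(\delta_0-\beta_1)*\dots*(\delta_0-\beta_d).
\end{equation}
This function is smooth and supported in $\{|\vx|\le d+\frac32\}$. Projection commutes
with convolution and $\Pi_{\va_j}(\delta_0-\beta_j)=0$, so $\Pi_{\va_j}\tau=q$ for every
$j$.

\emph{Step 2: Fourier transforms.} We use the convention
$\hat\mu(\vxi)=\int e^{-\mathrm{i}\ip{\vxi}{\vx}}\,d\mu(\vx)$, so that
$\hat Q(\vxi)=\hat q(|\vxi|)$. Let $b(|\veta|)$ be the Fourier transform of $B(|\vy|^2)$
on $\R^{n-1}$. It decays faster than any power, and $|b(s)|\le1$ and $|1-b(s)|\le s$ for
$s\ge0$. The transform $b_j=\hat\beta_j$ equals $b(\rho|\vxi|_j)$ for $j\in J$, and
$b(|\vxi|_j)$ for $j\notin J$. The difference inside the absolute value in
\eqref{eq:tubes} has Fourier transform
\begin{equation}\label{eq:split}
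  \hat q(|\vxi|)\Delta(\vxi)
  +\sum_{i\in J}\bigl(\hat q(|\vxi|)-\hat q(\ip{\va_i}{\vxi})\bigr)b_i(\vxi),
  \qquad \Delta=1-\prod_{j=1}^d(1-b_j)-\sum_{i\in J}b_i .
\end{equation}
By Fourier inversion, it suffices to bound the $L^1$ norm of \eqref{eq:split}.

Let $g_l$ be the Fourier coefficients of $g$. They decay rapidly, $g_0=1$, and
\begin{equation}\label{eq:qhat}
  \hat q(t)=\sum_{l\ne0}g_l\,\hat\psi(t-l\omega),\qquad
  \|\hat\psi\|_1\le2\|\hat\chi\|_1 .
\end{equation}
Note that the last bound does not depend on $h$.

\emph{Step 3: the first term of \eqref{eq:split}.} We have
\[
  \Delta=\Bigl[1-\prod_{i\in J}(1-b_i)-\sum_{i\in J}b_i\Bigr]
   +\prod_{i\in J}(1-b_i)\Bigl[1-\prod_{j\notin J}(1-b_j)\Bigr].
\]
Expanding the two brackets and using $|b_j|\le1$ gives
\begin{equation}\label{eq:Delta}
  |\Delta|\le C\sum_{i,i'\in J,\ i\ne i'}|b_ib_{i'}|
   +C\sum_{j\notin J}|b_j|\,|1-b_{i(j)}| .
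\end{equation}
We integrate this over the sphere $|\vxi|=t$. The sine of the angle between two lines is
the operator norm of the difference of the orthogonal projections onto them, so it obeys
the triangle inequality. On the sphere, therefore,
\begin{equation}\label{eq:tri}
  |\vxi|_i\le|\vxi|_j+t s_{ij},\qquad t s_{ij}\le|\vxi|_i+|\vxi|_j .
\end{equation}
Also, for all $\lambda,t>0$,
\begin{equation}\label{eq:sphere}
  \int_{|\vxi|=t}\frac{dS(\vxi)}{(1+\lambda|\vxi|_j)^{n}}
  =Ct^{n-1}\int_0^{\pi/2}\frac{\sin^{n-2}\phi\,d\phi}{(1+\lambda t\sin\phi)^{n}}
  \le C\lambda^{1-n},
\end{equation}
as one sees from $2\phi/\pi\le\sin\phi\le\phi$ and the substitution $z=\lambda t\phi$.

If $i,i'\in J$ are distinct, then by \eqref{eq:tri} one of $|\vxi|_i$, $|\vxi|_{i'}$ is
at least $tr'/(2\omega)$. Hence
\[
  |b_ib_{i'}|\le\frac{C}{1+\rho r't/\omega}
  \Bigl((1+\rho|\vxi|_i)^{-n}+(1+\rho|\vxi|_{i'})^{-n}\Bigr).
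\]
If $j\notin J$, then \eqref{eq:tri} and $r\ge1$ give
\[
  |b_j|\,|1-b_{i(j)}|\le\frac{C\rho\,(|\vxi|_j+rt/\omega)}{(1+|\vxi|_j)^{n+1}}
  \le\frac{C\rho r\,(1+t/\omega)}{(1+|\vxi|_j)^{n}} .
\]
By \eqref{eq:Delta} and \eqref{eq:sphere}, the integral of $|\Delta|$ over the sphere is
thus at most $C\Psi(t/\omega)$, where
\[
  \Psi(z)=\rho r(1+z)+\frac{\rho^{1-n}}{1+\rho r'z}.
\]
Now \eqref{eq:qhat} yields
\[
  \int_{\R^n}|\hat q(|\vxi|)\Delta(\vxi)|\,d\vxi
  \le C\sum_{l\ne0}|g_l|\int_\R|\hat\psi(s)|\,\Psi(|l+s/\omega|)\,ds .
\]
The right side does not involve the $\va_j$. By dominated convergence, as
$\omega\to\infty$ it tends to
\[
  C\|\hat\psi\|_1\sum_{l\ne0}|g_l|\Psi(|l|)\le C\bigl(\rho r+\rho^{-n}/r'\bigr),
\]
where we used $\Psi(|l|)\le2|l|(\rho r+\rho^{-n}/r')$ for $l\neq0$.

\emph{Step 4: the remaining terms.} Write $\vxi=t\va_i+\veta$ with $\veta\perp\va_i$, and
put $e(t,\veta)=(t^2+|\veta|^2)^{1/2}-t$ for $t\ge0$. Then $0\le e\le|\veta|$, and
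$e\to0$ as $t\to\infty$. Since $\hat q$ is even, \eqref{eq:qhat} bounds the $L^1$ norm of
the $i$-th summand in \eqref{eq:split} by
\[
  2\sum_{l\ne0}|g_l|\int_{\R^{n-1}}|b(\rho|\veta|)|\int_{-l\omega}^\infty
  \bigl|\hat\psi\bigl(s+e(s+l\omega,\veta)\bigr)-\hat\psi(s)\bigr|\,ds\,d\veta .
\]
Again the $\va_j$ do not appear. The innermost integrand, extended by zero to
$s<-l\omega$, tends to $0$ for each fixed $(l,\veta,s)$ as $\omega\to\infty$. It is at
most $C_h(1+|\veta|)^2(1+|s|)^{-2}$, where $C_h$ does not depend on $l$ or $\omega$. The
whole expression therefore tends to $0$ by dominated convergence. With Step 3, this
proves \eqref{eq:tubes} for all large $\omega$, uniformly in the $\va_j$.
\end{proof}

No single interval $(r,r']$ suits every configuration of vectors. We therefore provide
many disjoint intervals, of which any one configuration can spoil only a small
proportion. For each interval we provide a rotation-invariant function that is large
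enough to absorb the negative parts of $d$ tubes.

Here are the choices, in order. Put
\[
  N=d^3,\qquad M=N+\binom d2 .
\]
Take a smooth, compactly supported, radial function $f_0\ge0$ on $\R^n$ that is positive
on $\{|\vx|\le d+2\}$ and satisfies $\int_{\R^{n-1}}f_0(1,\vy)\,d\vy=1$. Choose
$\varepsilon\in(0,1)$ with
\begin{equation}\label{eq:eps}
  N(d+2C_0)\varepsilon\le\min_{|\vx|\le d+2}f_0(\vx).
\end{equation}
Starting from $r_1=1$, define for $m=1,\dots,M$
\[
  \rho_m=\varepsilon/r_m,\qquad r_{m+1}=\rho_m^{-n}/\varepsilon>r_m,\qquad
  f_m(\vx)=B_{\rho_m}(|\vx|^2-1).
\]
Now fix $h\in(0,\frac12]$ so small that $3h\sup|B_{\rho_m}'|\le\varepsilon$ for every
$m$. Since $|t^2-1|\le3h$ on the support of $\psi$, we obtain
\begin{equation}\label{eq:dom}
  \psi(\ip{\va_i}{\vx})\,B_{\rho_m}(|\vx|_i^2)\le f_m(\vx)+\varepsilon
  \qquad(\vx\in\R^n)
\end{equation}
for any unit vector $\va_i$.

Let $p$ be the common projection of the radial function $f_0+d\sum_{m=1}^Mf_m$. It is
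even, smooth and compactly supported. Each $f_m$ has $\int f_m(1,\vy)\,d\vy=1$, so
$p(1)=dM+1=dN+\frac12d^2(d-1)+1$. As $d\ge2$, this gives
\begin{equation}\label{eq:p1}
  dN<p(1)<\bigl(d+\tfrac12\bigr)N .
\end{equation}
Finally, let $\sigma_\omega$ be the measure on $\R$ with density $p+Nq_\omega$. From now
on, $\omega$ is the only free parameter of this construction.

\begin{proposition}\label{prop:pos}
For all sufficiently large $\omega$, the measure $\sigma_\omega$ is positive and
$d$-realisable.
\end{proposition}

\begin{proof}
Take $\omega$ so large that Lemma~\ref{lem:tubes} applies with
$(\rho,r,r')=(\rho_m,r_m,r_{m+1})$ for every $m\le M$. In each case the right side of
\eqref{eq:tubes} equals $2C_0\varepsilon$.

Let $\va_1,\dots,\va_d\in\R^n$ be unit vectors. The $M$ intervals $(r_m,r_{m+1}]$ are
disjoint, and at most $\binom d2$ of them contain one of the numbers $\omega s_{ij}$.
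Choose a set $\mathcal G$ of $N$ indices whose intervals contain none. For
$m\in\mathcal G$, let $\tau_m$ be the function given by Lemma~\ref{lem:tubes}. From
\eqref{eq:tubes}, \eqref{eq:dom}, $q_\omega\ge-\psi$ and $|J|\le d$, we get
\[
  \tau_m\ge-d\,f_m-(d+2C_0)\varepsilon .
\]
Consequently
\[
  \mu=f_0+d\sum_{m=1}^Mf_m+\sum_{m\in\mathcal G}\tau_m
\]
is nonnegative on $\{|\vx|\le d+2\}$, by \eqref{eq:eps}. It is also nonnegative outside
this ball, where the $\tau_m$ vanish. Its projection along each $\va_j$ is
$p+Nq_\omega$.
\end{proof}

\section{Spiked margins: dimension $d+1$}\label{sec:neg}

We keep the notation of Section~\ref{sec:pos}. By \eqref{eq:p1}, there is a closed
interval $W\subset(\frac12,\frac32)$, centred at $1$ and of length $|W|>0$, on which
\begin{equation}\label{eq:W}
  \psi=1,\qquad N\le p\le\bigl(d+\tfrac12\bigr)N .
\end{equation}
On $W$, the density of $\sigma_\omega$ is $p(t)-N+Ng(\omega t)$. Put
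$\theta=\omega^{-2/5}$, and consider the $d+1$ unit vectors
\[
  \va_j=(\cos j\theta,\sin j\theta)\in\R^2,\qquad j=0,\dots,d .
\]
Their Gram matrix $R_\theta=(\cos((i-j)\theta))_{0\le i,j\le d}$ lies in $P_{d+1}$ and
has rank two. The extra measure $\nu$ in the next statement is needed only in
Section~\ref{sec:near}.

\begin{proposition}\label{prop:neg}
Let $K>0$, and let $\omega$ be sufficiently large in terms of $K$. Let $\nu$ be any
finite positive measure on $\R$ with $\nu([\frac12,\infty))\le|W|/4$. Then no positive
measure $\mu$ on $\R^2$ satisfies both $\int|\vx|^2\,d\mu\le K$ and
$\Pi_{\va_j}\mu=\sigma_\omega+\nu$ for $j=0,\dots,d$.
\end{proposition}

\begin{proof}
Suppose that $\mu$ does. All error terms below refer to $\omega\to\infty$, and are
uniform in $\mu$ and $\nu$. Write $X_j=\ip{\va_j}{\vx}$, and let $\|z\|$ be the distance
from $z$ to $2\pi\Z$. Define
\[
  \Omega=\{|\vx|\le\theta^{-1/4}\},\qquad
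  E_j=\Omega\cap\{X_j\in W,\ \|\omega X_j\|\le w\}.
\]
Markov's inequality gives $\mu(\Omega^c)\le K\theta^{1/2}$. Since $g(\omega t)$ vanishes
unless $\|\omega t\|\le w$, and $p\ge N$ on $W$,
\begin{equation}\label{eq:single}
  \mu(E_j)\ge N\int_Wg(\omega t)\,dt-o(1)=N|W|-o(1).
\end{equation}

Let $W^+$ be the closed $d\theta^{3/4}$-neighbourhood of $W$. On $\Omega$ we have
$|X_j-X_k|\le d\theta^{3/4}$, so on $E_j$ every $X_k$ lies in $W^+$. The densities of the
$\sigma_\omega$ are uniformly bounded, so $\sigma_\omega(W^+\setminus W)=o(1)$. Also
$W^+\subset[\frac12,\infty)$ for large $\omega$. Hence
\begin{equation}\label{eq:union}
  \mu\Bigl(\bigcup_jE_j\Bigr)\le(\sigma_\omega+\nu)(W^+)
  \le\int_Wp+\frac{|W|}4+o(1).
\end{equation}

We next show that the $E_j$ hardly overlap. Given $i\ne j$, pick a third index $k$, which
is possible as $d\ge2$. The integers $u=i-k$ and $v=j-k$ are distinct and nonzero. If
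$\va_k'$ is the rotation of $\va_k$ through $\pi/2$, then
\[
\begin{aligned}
  v\va_i-u\va_j&=(v\cos u\theta-u\cos v\theta)\,\va_k
     +(v\sin u\theta-u\sin v\theta)\,\va_k'\\
  &=(v-u)\bigl(1+\tfrac12uv\theta^2\bigr)\va_k+O(\theta^3).
\end{aligned}
\]
Put $\omega'=(v-u)(\omega+\frac12uv\,\omega^{1/5})$. Since $\omega\theta^2=\omega^{1/5}$
and $\omega\theta^3=\theta^{1/2}$, on $\Omega$ we have
\[
  \omega'X_k=v\,\omega X_i-u\,\omega X_j+O(\theta^{1/4}).
\]
As $|u|,|v|\le d$, it follows for large $\omega$ that
\[
  E_i\cap E_j\subseteq\{X_k\in W^+,\ \|\omega'X_k\|\le3dw\}.
\]
For each $(l,l')\in\Z^2\setminus\{0\}$ we have $|l\omega+l'\omega'|\to\infty$: if the
multiples of $\omega$ cancel, then $l'\neq0$ and a nonzero multiple of $\omega^{1/5}$
remains. By the Riemann--Lebesgue lemma and Weyl's criterion, the pair
$(\omega t,\omega't)$ therefore equidistributes in $(\R/2\pi\Z)^2$ with respect to any
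fixed integrable weight in $t$. Thus
\[
  \int_W\bigl(p(t)-N+Ng(\omega t)\bigr)\,\mathbf 1_{\{\|\omega't\|\le3dw\}}\,dt
  \longrightarrow\frac{3dw}{\pi}\int_Wp ,
\]
and so
\begin{equation}\label{eq:pair}
  \mu(E_i\cap E_j)\le dw\int_Wp+\frac{|W|}4+o(1).
\end{equation}

Insert \eqref{eq:single}, \eqref{eq:union} and \eqref{eq:pair} into Bonferroni's
inequality
\[
  \sum_j\mu(E_j)\le\mu\Bigl(\bigcup_jE_j\Bigr)+\sum_{i<j}\mu(E_i\cap E_j).
\]
Dividing by $N|W|$ and using \eqref{eq:W}, we find
\[
  d+1\le\bigl(d+\tfrac12\bigr)\Bigl(1+\binom{d+1}2dw\Bigr)
   +\frac1{4N}\Bigl(1+\binom{d+1}2\Bigr)+o(1).
\]
For $d\ge2$ we have $(d+\frac12)\binom{d+1}2d<d^4=1/(4w)$ and
$1+\binom{d+1}2\le d^2\le N/2$. The right side is therefore at most $d+\frac78+o(1)$,
which is impossible for large $\omega$.
\end{proof}

Let $\alpha_\omega$ be the total mass of $\sigma_\omega$, and $\gamma_\omega$ its second
moment. As $g-1$ has mean zero, these converge to the positive numbers $\int p$ and
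$\int t^2p(t)\,dt$ as $\omega\to\infty$.

\begin{theorem}\label{thm:main}
For every integer $d\ge1$ there is a standardised law $F$, with a $C^\infty$ density of
compact support, such that
\[
  S_k^F=P_k\qquad\Longleftrightarrow\qquad k\le d .
\]
If $d\ge2$, then $F$ can be chosen symmetric, and such that $S_{d+1}^F$ omits the
rank-two matrix $R_\theta$ for some $\theta>0$.
\end{theorem}

\begin{proof}
For $d=1$, any asymmetric standardised law with such a density will do. Let $d\ge2$.
Choose $K$ with $2\gamma_\omega\le K$ for all large $\omega$, and then take $\omega$
large enough for Propositions~\ref{prop:pos} and~\ref{prop:neg}. Let $F$ be the dilation
of $\sigma_\omega/\alpha_\omega$ by the factor $(\alpha_\omega/\gamma_\omega)^{1/2}$.
This law is symmetric and standardised, and its density is smooth with compact support.
It is $d$-universal by Proposition~\ref{prop:pos} and Lemma~\ref{lem:real}.

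If $R_\theta\in S_{d+1}^F$, take $\vV$ in $\R^2$ from Lemma~\ref{lem:www}, and let $\mu$
be $\alpha_\omega$ times the law of $(\gamma_\omega/\alpha_\omega)^{1/2}\vV$. Then
$\Pi_{\va_j}\mu=\sigma_\omega$ for $j=0,\dots,d$, and
$\int|\vx|^2\,d\mu=2\gamma_\omega\le K$. This contradicts Proposition~\ref{prop:neg} with
$\nu=0$. Hence $d^*(F)=d$.
\end{proof}

\begin{remark}
A standardised margin of a rotation-invariant law on $\R^2$ attains every correlation
matrix of rank two, whatever its order. For $d\ge2$, the law $F$ above is therefore not
such a margin. In particular, however large $d$ is, $d$-universality does not require
rotation invariance even in the plane. It also follows that $F$ is not unimodal, because
symmetric unimodal laws are scale mixtures of uniform laws, and so are margins of
rotation-invariant laws on $\R^3$. Our construction does not decide which integers above
$9$ are thresholds of symmetric unimodal laws.
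\end{remark}

\section{Arbitrary margins: nearby thresholds}\label{sec:near}

The obstruction in Proposition~\ref{prop:neg} is confined to one interval, so it can be
placed far out in the tail of another law.

\begin{theorem}\label{thm:dense}
Let $G$ be a standardised law and $d$ a positive integer. The following are equivalent.
\begin{enumerate}
\item[(i)] $d\le d^*(G)$.
\item[(ii)] For every $\lambda\in(0,1)$ there is a standardised law $H$ with
  $d^*\bigl((1-\lambda)G+\lambda H\bigr)=d$.
\item[(iii)] $G$ is a weak limit of standardised laws of threshold $d$.
\end{enumerate}
Moreover, in the weak topology, the laws of threshold $d$ form a dense open subset of the
set of standardised $d$-universal laws.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). If $d=1$, take an asymmetric standardised law and its reflection as
two candidates for $H$. The two mixtures cannot both be symmetric, so one has
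threshold~$1$.

Let $d\ge2$. Choose $K_0$ such that $\gamma_\omega\le K_0$ and
$\alpha_\omega/\gamma_\omega\le K_0$ for all large $\omega$. Since $G$ has finite
variance, we can fix $L>0$ with
\[
  L^2\ge K_0,\qquad K_0L^2\,G\bigl([L/2,\infty)\bigr)\le\lambda|W|/4 .
\]
Take $\omega$ large enough for Proposition~\ref{prop:pos}, and for
Proposition~\ref{prop:neg} with $K=2K_0/\lambda$. Writing $D_L$ for the image of a
measure under $t\mapsto Lt$, put
\[
  H=\frac{D_L\sigma_\omega}{L^2\gamma_\omega}
   +\Bigl(1-\frac{\alpha_\omega}{L^2\gamma_\omega}\Bigr)\delta_0,
  \qquad F=(1-\lambda)G+\lambda H .
\]
Both are standardised laws. As $G$, $D_L\sigma_\omega$ and $\delta_0$ are $d$-realisable,
so is $F$, and $d^*(F)\ge d$ by Lemma~\ref{lem:real}.

On the other hand, with $c=L^2\gamma_\omega/\lambda$ we have
$c\,D_{1/L}F=\sigma_\omega+\nu$, where $\nu$ is positive and
\[
  \nu\bigl([\tfrac12,\infty)\bigr)\le c\,G\bigl([L/2,\infty)\bigr)\le|W|/4 .
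\]
If $R_\theta\in S_{d+1}^F$, take $\vV$ from Lemma~\ref{lem:www}, and let $\mu$ be $c$
times the law of $\vV/L$. Its projections along $\va_0,\dots,\va_d$ equal
$\sigma_\omega+\nu$, and $\int|\vx|^2\,d\mu=2\gamma_\omega/\lambda\le K$. This
contradicts Proposition~\ref{prop:neg}. Hence $d^*(F)=d$.

(ii)$\Rightarrow$(iii). The mixture is within $\lambda$ of $G$ in total variation; let
$\lambda\to0$.

(iii)$\Rightarrow$(i). Let $d$-universal laws $F_k$ converge weakly to $G$, and fix $d$
unit vectors. By Lemma~\ref{lem:real}, their span carries probability measures $\mu_k$
whose projections along these vectors equal $F_k$. The projections are tight and the
vectors span, so the $\mu_k$ are tight. Any subsequential limit has projections $G$.
Thus $G$ is $d$-realisable, and hence $d$-universal.

For the last assertion, density is the implication (i)$\Rightarrow$(iii). Openness holds
because the preceding paragraph, applied with $d+1$, shows that the $(d+1)$-universal
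laws form a closed subset of the standardised laws.
\end{proof}

Combining Theorem~\ref{thm:dense} with \cite{DL2015,Phillips2026,WZ2026}, the thresholds
found in every neighbourhood of the arcsine law are exactly $1,\dots,5$, and those found
in every neighbourhood of the uniform law are exactly $1,\dots,9$. Every neighbourhood of
the normal law contains laws of every threshold.

\subsection*{Acknowledgements and disclosures}
The question was prompted by the two margins treated side by side in
\cite{Phillips2026}. Section~\ref{sec:red} follows \cite{DL2010,WWW2019,Phillips2026}.
Several ingredients of Lemma~\ref{lem:tubes} are classical in tomography. The formula for
$Q$ is Radon inversion in odd dimension. Signed measures with finitely many vanishing
projections, like the convolution in \eqref{eq:tau}, go back at least to Heppes
\cite{Heppes1956}; see also \cite{SSW1977}. The principle that finitely many projections
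decouple at high frequency is related to Logan's work \cite{Logan1975}. This paper was
written by an AI model. No proof relies on machine computation.

\begin{thebibliography}{99}

\bibitem{DL2010} L.~Devroye and G.~Letac, Copulas in three dimensions with prescribed
correlations, arXiv:1004.3146 (2010).

\bibitem{DL2015} L.~Devroye and G.~Letac, Copulas with prescribed correlation matrix, in
\emph{In Memoriam Marc Yor -- S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in
Math.\ 2137, Springer, 2015, 585--601.

\bibitem{GPW1990} R.~Grone, S.~Pierce and W.~Watkins, Extremal correlation matrices,
\emph{Linear Algebra Appl.} 134 (1990), 63--70.

\bibitem{Heppes1956} A.~Heppes, On the determination of probability distributions of more
dimensions by their projections, \emph{Acta Math.\ Acad.\ Sci.\ Hungar.} 7 (1956),
403--410.

\bibitem{Logan1975} B.~F.~Logan, The uncertainty principle in reconstructing functions
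from projections, \emph{Duke Math.\ J.} 42 (1975), 661--706.

\bibitem{Phillips2026} C.~Phillips, Two short proofs of incompatibility for correlation
matrices, arXiv:2609.14610 (2026).

\bibitem{SSW1977} K.~T.~Smith, D.~C.~Solmon and S.~L.~Wagner, Practical and mathematical
aspects of the problem of reconstructing objects from radiographs, \emph{Bull.\ Amer.\
Math.\ Soc.} 83 (1977), 1227--1270.

\bibitem{WWW2019} B.~Wang, R.~Wang and Y.~Wang, Compatible matrices of Spearman's rank
correlation, \emph{Statist.\ Probab.\ Lett.} 151 (2019), 67--72.

\bibitem{WZ2026} R.~Wang and Z.~Zhang, The exact dimensional threshold for Spearman
rank-correlation compatibility, arXiv:2609.16278 (2026).

\bibitem{Ycart1985} B.~Ycart, Extreme points in convex sets of symmetric matrices,
\emph{Proc.\ Amer.\ Math.\ Soc.} 95 (1985), 607--612.

\end{thebibliography}

\end{document}
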